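# The phase diagram of kernel interpolation for arbitrary input distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For inputs uniform on the sphere and $n\asymp d^\gamma$, kernel interpolation is minimax optimal exactly when the source condition $s$ lies below a sawtooth curve in $\gamma$. We determine how much of this picture is forced by the kernel alone. For the Gaussian kernel, the variance of kernel interpolation is at least of order $\sigma^2/\sqrt d$ for every atomless distribution on $\mathbb S^d$ and every sample size. For the Laplace and ReLU neural tangent kernels the same holds up to logarithms of $n$, $d$ and the precision of the inputs. We then find the exact region of the $(s,\gamma)$-plane in which interpolation is sub-optimal for all input distributions. For the latter two kernels this region is $s(2\gamma-1)>1$, and for the Gaussian kernel it lies above an explicit staircase. We also show that the peaks of the Gaussian kernel's variance curve can be spread out by the input distribution, but never removed.

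## 1 Introduction

Through the neural tangent kernel [16], kernel interpolation has become a standard model for networks that fit noisy labels and still generalize. It is typically inconsistent in fixed dimension [5, 24], but it can be consistent when the dimension grows with the sample size [4, 12, 17].

The starting point of this paper is the work of Zhang, Lu and Lin [30]. For inputs uniform on $\mathbb S^d$ and $n\asymp d^\gamma$, they proved that the variance has exact order $d^{\lfloor\gamma\rfloor-\gamma}+d^{\gamma-\lfloor\gamma\rfloor-1}$. They deduced that interpolation is inconsistent at integer $\gamma$, and otherwise minimax optimal if and only if $0<s\le\Gamma(\gamma)$, for a sawtooth function $\Gamma$.

The variance in [30] never falls below order $d^{-1/2}$, however large $\gamma$ is. Its derivation rests on spherical harmonics, so this floor could be a peculiarity of the uniform distribution. Real inputs are anisotropic, clustered or close to low-dimensional sets, and one might hope that such structure lets interpolation do much better. Existing extensions cannot decide this, because they assume a particular spectrum or a particular model for the inputs.

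We prove that no structure of the inputs removes the floor.

* The variance is $\Omega_{\mathbb P}(\sigma^2/\sqrt d)$ whatever the distribution and the sample size, up to logarithms for non-smooth kernels (Theorem 1).
* For kernels such as the Gaussian, we find the best variance exponent at each $\gamma$ (Theorem 2). It is attained by the uniform distribution on a subsphere.
* There is an explicit curve $\Gamma_*(\gamma)$ above which interpolation is sub-optimal for every distribution. On and below it, interpolation is optimal for some distribution (Theorem 3). The curve passes through the tips of the sawtooth of [30].
* The inconsistent lines of [30] have a distribution-free counterpart, in the form of upper and lower bounds on the area under the variance curve (Theorem 4).

## 2 Preliminaries

### 2.1 Basic settings

Let $\mu$ be any Borel probability measure without atoms on $\mathbb S^d\subset\mathbb R^{d+1}$. We observe $n\ge2$ i.i.d. samples from
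$$y=f^*(x)+\epsilon,\qquad x\sim\mu,$$
where the noise is independent of $x$ and has mean zero and variance $\sigma^2>0$. In statements about minimax risk the noise is Gaussian.

**Assumption 1 (Inner product kernel).** We have $k(x,x')=\Phi(\langle x,x'\rangle)$, where $\Phi(t)=\sum_{j\ge0}a_jt^j$ does not depend on $n$ or $d$, every $a_j$ is positive, and $\sum_ja_j=1$.

This is assumed throughout. We say that the kernel is of

* *geometric type* if $\limsup_j a_{j+1}/a_j<1$;
* *Gaussian type* if $a_{j+1}/a_j\to0$;
* *power type with index* $\alpha>0$ if $a_j\asymp(j+1)^{-1-\alpha}$.

The Gaussian kernel with any fixed bandwidth is of Gaussian type. The Laplace kernel is of power type with index $1/2$ [8]. So is the neural tangent kernel of a two-layer ReLU network with zero-initialized biases. Indeed, that kernel is proportional to $1/\pi+\int_0^t\kappa_0+(1+t)\kappa_0(t)$, where $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$.

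Call the sample *$\delta$-separated* if $\|x_i\pm x_j\|\ge\delta$ for all $i\ne j$. The next assumption is used only in Theorem 3, and only for kernels of power type. It says that $d^{o(1)}$ digits suffice to tell the inputs apart, up to sign.

**Assumption 2 (Finite precision).** With probability tending to one, the sample is $\delta_d$-separated, where $\log(1/\delta_d)\le d^{o(1)}$.

### 2.2 Kernel interpolation estimator

Polynomials can take arbitrary values on a finite set, so $K_n=(k(x_i,x_j))_{i,j\le n}$ is invertible whenever the inputs are distinct. The minimum-norm interpolant is
$$\hat f_{\rm inter}(x)=\sum_{i=1}^n u_i(x)y_i,\qquad u(x)=K_n^{-1}\big(k(x_1,x),\dots,k(x_n,x)\big)^\top .$$
Its *generalization error* is $E_{x,\epsilon}(\hat f_{\rm inter}(x)-f^*(x))^2$, a function of the training inputs. It is the sum of a squared bias and the variance
$$\mathrm{var}(\hat f_{\rm inter})=\sigma^2V_n,\qquad V_n=\sum_{i=1}^n\|u_i\|^2_{L^2(\mu)} .$$
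A lower bound on $V_n$ therefore bounds the error from below for every $f^*$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\Phi$ unless stated otherwise. In particular, they never depend on $\mu$.

### 2.3 Interpolation space of reproducing kernel Hilbert space

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Let $\lambda_i>0$ and $e_i$ be the eigenvalues and orthonormal eigenfunctions of its integral operator on $L^2(\mu)$. The functions $\lambda_i^{1/2}e_i$ are orthonormal in $\mathcal H$ [27], so $\sum_i\lambda_ie_i(x)^2\le1$.

For $s>0$, the space $[\mathcal H]^s$ has squared norm $\|\sum_i\theta_ie_i\|^2_{[\mathcal H]^s}=\sum_i\lambda_i^{-s}\theta_i^2$. The minimax risk is
$$\mathcal R_n(s,\mu)=\inf_{\hat f}\ \sup_{\|f^*\|_{[\mathcal H]^s}\le1}E\|\hat f-f^*\|^2_{L^2(\mu)} .$$

## 3 Main results

The first theorem is a non-asymptotic lower bound on the variance.

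**Theorem 1.** Let $n\ge2$, $d\ge1$ and $p\in(0,1)$, and let $\mu$ be any atomless distribution on $\mathbb S^d$.

(a) If the kernel is of geometric type, then
$$\mathrm{pr}\big\{\mathrm{var}(\hat f_{\rm inter})\le c\,p\,\sigma^2d^{-1/2}\big\}\le p .$$

(b) If the kernel is of power type, then for every $\delta\in(0,1)$,
$$\mathrm{pr}\Big\{\text{the sample is $\delta$-separated and }\ \mathrm{var}(\hat f_{\rm inter})\le \frac{c\,p\,\sigma^2}{\sqrt d\,\log^{C}(nd/\delta)}\Big\}\le p .$$

(c) Let the kernel be arbitrary. Suppose that $E\langle x_1,x_2\rangle^{2J}\le1/n$ for some integer $J$. Then $\mathrm{pr}\{\mathrm{var}(\hat f_{\rm inter})\le c\,p^3\sigma^2d^{-1/2}\}\le p$, where $c$ also depends on $J$.

By [30], the order $d^{-1/2}$ in (a) is attained by the uniform distribution at half-integer $\gamma$. For kernels of Gaussian type, no distribution attains it at any other $\gamma$.

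**Theorem 2.** Let the kernel be of Gaussian type, let $l\ge1$ be an integer, and let $\beta>0$. There is $c=c(\Phi,l,\beta)$ such that, for all $n,d,p,\mu$ as in Theorem 1,
$$\mathrm{pr}\Big\{\mathrm{var}(\hat f_{\rm inter})\le c\,p\,\sigma^2\min\big(nd^{-l},\ n^{-1/(2l+1)}d^{-\beta}\big)\Big\}\le p .$$

For $\gamma>0$, put $l=\lceil\gamma-\frac12\rceil$ and
$$v(\gamma)=\begin{cases}\min\{\gamma,\frac12\}&\text{for power type},\\[2pt] \max\{l-\gamma,\ \frac{\gamma}{2l+1}\}&\text{for Gaussian type.}\end{cases}$$
Define $\Gamma_*(\gamma)=v(\gamma)/(\gamma-v(\gamma))$. Thus $\Gamma_*(\gamma)=\infty$ for $\gamma\le\frac12$, while for $\gamma>\frac12$,
$$\Gamma_*(\gamma)=\begin{cases}\dfrac1{2\gamma-1}&\text{for power type},\\[8pt] \max\Big\{\dfrac{l-\gamma}{2\gamma-l},\ \dfrac1{2l}\Big\}&\text{for Gaussian type.}\end{cases}$$

**Theorem 3.** Let $n\asymp d^\gamma$, and fix $s\in(0,\infty)$ and $\sigma$. Let the kernel be of Gaussian type, or of power type with index $\alpha<1$.

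(i) Suppose that $s>\Gamma_*(\gamma)$, and let $0<\beta<s\gamma/(1+s)-v(\gamma)$. Let $\mu_d$ be any atomless distributions, subject to Assumption 2 if the kernel is of power type. Then, with probability tending to one, the generalization error is at least $d^{\beta}\mathcal R_n(s,\mu_d)$ for every $f^*$.

(ii) Suppose that $s\le\Gamma_*(\gamma)$. Then there are atomless distributions $\mu_d$ satisfying Assumption 2 for which $\mathcal R_n(s,\mu_d)\asymp n^{-s/(1+s)}$ and the generalization error is $O_{\mathbb P}(n^{-s/(1+s)})$, uniformly over the unit ball of $[\mathcal H]^s$.

The table compares $\Gamma_*$ with the threshold $\Gamma$ of [30]. All three curves meet at the points $(s,\gamma)=(\frac1{2l},\,l+\frac12)$.

| $\gamma$ | 0.6 | 0.75 | 1 | 1.25 | 1.5 | 2 | 2.5 |
|---|---|---|---|---|---|---|---|
| $\Gamma$, uniform inputs | 2/5 | 1/4 | 0 | 1/4 | 1/2 | 0 | 1/4 |
| $\Gamma_*$, Gaussian type | 2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/4 | 1/4 |
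| $\Gamma_*$, power type | 5 | 2 | 1 | 2/3 | 1/2 | 1/3 | 1/4 |

It remains to treat the inconsistent lines. For $\kappa\ge0$ and $m\ge1$, let
$$\bar V_m=E\big[V_m\mathbf 1\{\lambda_{\min}(K_m)\ge\kappa\}\big].$$
A sum of the terms $\bar V_m/m$ is an area under the variance curve plotted against the logarithm of the sample size.

**Theorem 4.** Let $\mu$ be any atomless distribution on $\mathbb S^d$.

(a) For every kernel and every $\kappa>0$, we have $\sum_{m\ge1}\bar V_m/m\le1/\kappa$.

(b) Let the kernel be of geometric type, and let $N=2n(d+1)$. If $\mathrm{pr}\{\lambda_{\min}(K_N)\ge\kappa\}\ge\frac12$, then $\sum_{n<m\le N}\bar V_m/m\ge c$.

Part (b) holds unconditionally when $\kappa=0$. For every distribution, each window $(n,\,2n(d+1)]$ thus contains a sample size with expected variance at least $c\sigma^2/\log(2d+2)$. On the uniform sphere, this area is carried by the peaks at integer $\gamma$.

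Part (a) shows that large variance is nevertheless rare. For example, take a kernel of index $1/2$, and suppose that $N$ inputs are $\delta$-separated with high probability, for a fixed $\delta$. By (5) below, $\lambda_{\min}(K_N)\gtrsim(\log N)^{-1/2}$ with high probability. For $\kappa$ of this order, the average of $\bar V_m$ over $m\le N$, with weights proportional to $1/m$, is $O((\log N)^{-1/2})$.

## 4 Discussion

### 4.1 Comparison with related works

The closest work is [30], whose question and parametrization we follow. Matching bounds for convolutional kernels on the hypercube appear in [1]. Upper bounds were proved for independent coordinates in [17] and under conditions on the features in [4]. Sharper descriptions of the risk rely on concentration or hypercontractivity of the eigenfunctions [21, 22].

Several recent papers move beyond the sphere. In [19], the spherical rates are extended to general domains under spectral scaling, hypercontractivity and diagonal concentration. Product kernels on product measures are treated in [31], with a ridge $\lambda\gg1/n$. Power-law covariances are analysed in [25, 29]. These works compute the risk within a model, and do not bound it from below over all distributions. The approximation barrier of [9] concerns the bias, and also assumes a model for the inputs.

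Holzmüller [15], following [23], proved the distribution-free lower bound $\sigma^2n/(P+1-n)$ for interpolation with $P\ge n$ features. It is vacuous here, since $P=\infty$. We know of no earlier lower bound for these kernels that is polynomial in $1/d$ and uniform over input distributions.

The splitting into a low-rank part and a nearly white part is familiar from the linear theory of [3] and from [12]. Lemma 6 shows that small variance forces such a splitting under any distribution. We also borrow four tools:

* the leave-one-out formulas of kriging [10];
* the telescoping of posterior variances, as in [26];
* the ball-growing decomposition of [2];
* the entropy proof of Loomis–Whitney inequalities [7, 14], which we use to obtain an approximate form of Macaulay's growth bound for Hilbert functions [20].

Our results have three limitations. The kernel is fixed, and kernels that change with $n$ can imitate ridge regression [13]. We do not know whether the dependence on $\delta$ in Theorem 1(b) can be removed. For power type with $\alpha\ge1$, the proof of Theorem 3(i) still applies, but we do not claim that the hyperbola is then sharp.

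### 4.2 Minimax upper bound

To prove sub-optimality for all $\mu$, we need a benchmark that is valid for all $\mu$. A standard projection estimator supplies one.

**Proposition 5.** For every $\mu$ and $s>0$, we have $\mathcal R_n(s,\mu)\le(2+\sigma^2)\,n^{-s/(1+s)}$.

*Proof.* Take $\hat f=\sum_{\lambda_i\ge\lambda}\hat\theta_ie_i$, where $\hat\theta_i=n^{-1}\sum_jy_je_i(x_j)$. Its squared bias is at most $\lambda^s$. Since $\sum_{\lambda_i\ge\lambda}e_i(x)^2\le1/\lambda$ and $Ey^2\le1+\sigma^2$, its variance is at most $(1+\sigma^2)/(n\lambda)$. Choose $\lambda=n^{-1/(1+s)}$. ∎

## 5 Proof

The lower bounds rest on two facts. If $V_n$ is small, a suitably weighted kernel operator has almost no spectral mass between the ranks $nV_n$ and $n/V_n$. On the other hand, multiplying a subspace of features by the $d+1$ coordinates always captures new spectral mass. Together these force $d\cdot nV_n\gtrsim n/V_n$.

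### 5.1 More notations

Put $D=d+1$ and $t=\langle x,x'\rangle$. The kernel has the feature map
$$\phi(x)=\bigoplus_{j\ge0}\sqrt{a_j}\,x^{\otimes j}\in\mathcal F=\bigoplus_{j\ge0}(\mathbb R^D)^{\otimes j}.$$
We write $r^{(j)}$ for the $j$th component of $r\in\mathcal F$.

Let $r_m(x)$ be the part of $\phi(x)$ orthogonal to $\phi(x_1),\dots,\phi(x_m)$, and let $P_m(x)=\|r_m(x)\|^2$. This is positive unless $x\in\{x_1,\dots,x_m\}$. Let $\rho_m(x,x')$ be the cosine of the angle between $r_m(x)$ and $r_m(x')$.

Let $G=K_n^{-1}$. For $j\ne i$, the number $U_{ij}=-G_{ij}/G_{ii}$ is the weight of $y_j$ in the prediction at $x_i$ from the other $n-1$ points. Write $U_i=(U_{ij})_{j\ne i}$. Block inversion and Gram–Schmidt orthogonalization give
$$r_{n-1}(x_n)=\phi(x_n)-\sum_{j<n}U_{nj}\phi(x_j),\qquad P_{n-1}(x_n)=1/G_{nn},\tag{1}$$
$$u_n(x)=\frac{\langle r_{n-1}(x),r_{n-1}(x_n)\rangle}{P_{n-1}(x_n)},\qquad P_n(x)=P_{n-1}(x)\big(1-\rho_{n-1}(x,x_n)^2\big).\tag{2}$$
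Fix $x_1,\dots,x_{n-1}$ and a set $A$ avoiding these points. From (2) and the inequality $2/(PP')\le P^{-2}+P'^{-2}$, we get
$$\iint_{A\times A}\rho_{n-1}^2\,d\mu\,d\mu\le\int_A\|u_n\|^2_{L^2(\mu)}\,d\mu(x_n).\tag{3}$$

Let $\nu$ be a finite measure, and let $g(x,x')=\langle\psi(x),\psi(x')\rangle$ be a bounded kernel. Define
$$\tau_m(g)=\inf_{\dim E\le m}\int\mathrm{dist}(\psi(x),E)^2\,d\nu(x).$$
This is the sum of the eigenvalues of $g$ on $L^2(\nu)$ beyond the $m$th. It is non-increasing in $m$, monotone for the positive semidefinite order $\preceq$, and $1$-Lipschitz in trace norm. Taking direct sums and tensor products of subspaces gives
$$\tau_{m+m'}(g+g')\le\tau_m(g)+\tau_{m'}(g'),\qquad \tau_{qm}\big(\langle\chi(x),\chi(x')\rangle\, g\big)\le\sup\|\chi\|^2\,\tau_m(g)\tag{4}$$
for every bounded measurable map $\chi$ into $\mathbb R^q$.

Finally, Gershgorin's theorem shows that $n$ points which are $\delta$-separated satisfy
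$$\tfrac12I\preceq\big(\langle x_i,x_{i'}\rangle^j\big)_{i,i'\le n}\preceq\tfrac32I\qquad\text{for all }j\ge j_0=\lceil2\delta^{-2}\log(2n)\rceil.\tag{5}$$

### 5.2 Spectral plateaus of the inner product kernel

An *$(M,\eta,h)$-plateau* consists of a probability measure $\pi$ on $\mathbb S^d$, a subspace $F\subset\mathcal F$ of dimension at most $M$, and a measurable map $r:\mathbb S^d\to\mathcal F$, subject to two conditions. First, for $\pi$-almost every $x$,
$$0<\|r(x)\|\le1,\qquad\mathrm{dist}(\phi(x)-r(x),F)^2\le\eta\|r(x)\|^2 .$$
Second,
$$\iint\frac{\langle r(x),r(x')\rangle^2}{\|r(x)\|^2\|r(x')\|^2}\,d\pi\,d\pi\le h .$$

The first lemma obtains a plateau from small variance.

**Lemma 6.** Let $\mathcal E$ be a permutation-invariant event of probability at least $p$, on which the inputs are distinct and $V_n\le V_*$. Suppose that $\eta=1280V_*/p\le1$. Then there are points $x_1,\dots,x_{n-1}$ and a set $A$ with $\mu(A)\ge p/4$ such that:

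* $(x_1,\dots,x_{n-1},x)\in\mathcal E$ for every $x\in A$;
* $\pi=\mu(\cdot\mid A)$ and $r=r_{n-1}$, with a suitable $F$, form an $(\lfloor n\eta\rfloor,\eta,\eta/n)$-plateau.

*Proof.* **Step 1: the normalized inverse is close to the identity.** Put $R_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}$. The matrix $R$ is positive definite, and $R_{ij}^2=U_{ij}U_{ji}$ for $i\ne j$.

Let $V^{(i)}$ be the value of $V_{n-1}$ for the sample without $x_i$, and let $Y_i=\|U_i\|^2/V^{(i)}$, with $0/0=0$. Given the other points, $\|U_i\|^2$ has mean $V^{(i)}$. Hence $EY_i\le1$. Put $Z=V_n\sum_iY_i$. We claim that, almost surely,
$$\|R-I\|_F^2\le20Z.\tag{6}$$

After $x_i$ is removed, the weight functions become $u_j+U_{ij}u_i$ for $j\ne i$. Therefore
$$\|U_i\|^2=Y_iV^{(i)}\le2Y_iV_n+2Y_i\|u_i\|^2\|U_i\|^2 .$$
Let $\mathcal I=\{i:Y_i\|u_i\|^2\le\frac14\}$. For $i\in\mathcal I$ we obtain $\|U_i\|^2\le4Y_iV_n$. So the principal submatrix $R_{\mathcal I}$ satisfies
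$$\|R_{\mathcal I}-I\|_F^2\le\sum_{i\in\mathcal I}\|U_i\|^2\le4Z .$$
The number $b$ of indices outside $\mathcal I$ satisfies $b\le2\sum_i\|u_i\|\sqrt{Y_i}\le2\sqrt Z$. For each such index $i$, positivity of the Schur complement gives
$$\sum_{j\in\mathcal I}R_{ij}^2\le\|R_{\mathcal I}\|_{\rm op}\le1+2\sqrt Z .$$
Since $|R_{ij}|\le1$, it follows that
$$\|R-I\|_F^2\le4Z+2b(1+2\sqrt Z)+b(b-1)\le4Z+4b\sqrt Z+2b^2\le20Z .$$

**Step 2: choice of the points and of $A$.** With probability at least $p/2$, the event $\mathcal E$ holds and $\sum_iY_i\le2n/p$. In that case (6) gives
$$\|R-I\|_F^2\le n\eta/32,\tag{7}$$
and at least half of the indices $i$ satisfy both
$$\|u_i\|^2\le4V_*/n\qquad\text{and}\qquad\sum_{j\ne i}R_{ij}^2\le\eta/8 .\tag{8}$$
By exchangeability, with probability at least $p/4$ we have $\mathcal E$, (7), and (8) for $i=n$. By Fubini's theorem, we may fix $x_1,\dots,x_{n-1}$ so that the set $A$ of such $x_n$ has $\mu(A)\ge p/4$. Then (3) and (8) give
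$$\iint\rho_{n-1}^2\,d\pi\,d\pi\le\frac{4V_*}{n\mu(A)}\le\frac\eta n .$$

**Step 3: choice of $F$.** Let $G'=K_{n-1}^{-1}$. For any $x_n\in A$ we have $G'_{ij}=G_{ij}-G_{in}G_{jn}/G_{nn}$. Fix one reference point $x_n\in A$, and let $\Omega=\mathrm{diag}(G_{ii})_{i<n}$ for that point.

The matrix $\Omega^{-1/2}G'\Omega^{-1/2}$ is a principal submatrix of $R$ minus a rank-one matrix of norm at most $1/8$. By (7), at most $n\eta/8$ of its eigenvalues are below $1/4$. Its inverse is the Gram matrix of the vectors $\Omega_{ii}^{1/2}\phi(x_i)$, which thus has at most $n\eta/8$ eigenvalues above $4$. The corresponding singular vectors in $\mathcal F$ span a subspace $F$ such that
$$\mathrm{dist}\Big(\sum_{i<n}z_i\phi(x_i),F\Big)^2\le4\sum_{i<n}z_i^2/\Omega_{ii}\qquad\text{for all }z\in\mathbb R^{n-1}.$$

Now let $x_n$ be any point of $A$, with its own $G$, $U$ and $R$. By (8), $G_{ii}\le2G'_{ii}\le2\Omega_{ii}$. Using (1) and (8),
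$$\mathrm{dist}(\phi(x_n)-r(x_n),F)^2\le8\sum_{i<n}\frac{U_{ni}^2}{G_{ii}}=8\|r(x_n)\|^2\sum_{i<n}R_{ni}^2\le\eta\|r(x_n)\|^2 .\qquad∎$$

On a plateau, the tail sums of every dominated kernel are nearly constant over a range of ranks.

**Lemma 7.** Take an $(M,\eta,h)$-plateau and a finite measure $\nu\le\pi/\|r\|^2$. Put $w_j=\int\|r^{(j)}\|^2d\nu$, so that $\sum_jw_j\le1$. For $\Psi=\sum_jb_jt^j$ with $0\le b_j\le a_j$, put $w(\Psi)=\sum_j(b_j/a_j)w_j$. If $m\ge M$ and $\Delta_m:=\eta^{1/2}+(2mh)^{1/4}\le1$, then
$$|\tau_m(\Psi)-w(\Psi)|\le3\Delta_m .$$

*Proof.* Let $S$ be the contraction of $\mathcal F$ that multiplies the $j$th component by $\sqrt{b_j/a_j}$. Then $S\phi$ is a feature map of $\Psi$, and $w(\Psi)=\int\|Sr\|^2d\nu\le1$. Using the subspace $SF$, we get $\tau_m(\Psi)^{1/2}\le w(\Psi)^{1/2}+\eta^{1/2}$.

Conversely, let $\dim E\le m$, and let $\Pi$ be the orthogonal projection onto $E+SF$. Then
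$$\mathrm{dist}(S\phi(x),E)\ge\|Sr(x)\|-\|\Pi Sr(x)\|-\eta^{1/2}\|r(x)\| .$$
Moreover,
$$\int\|\Pi Sr\|^2d\nu\le\|S\Pi S\|_{\rm HS}\Big\|\int r\otimes r\,d\nu\Big\|_{\rm HS}\le\sqrt{2mh}.$$
The triangle inequality in $L^2(\nu)$ gives $\tau_m(\Psi)^{1/2}\ge w(\Psi)^{1/2}-\Delta_m$. The two bounds imply the claim. ∎

The next result says that a plateau cannot be long.

**Proposition 8.** Every $(M,\eta,h)$-plateau satisfies the following.

(a) For geometric type, $\eta+(DM+1)h\ge c$.

(b) For power type, there is $\Lambda_0=\Lambda_0(\Phi)$ with the following property. Suppose that $\Lambda\ge\Lambda_0$, that $DM+1\le e^\Lambda$, and that, $\pi$-almost everywhere,
$$\|r\|^2\ge e^{-\Lambda},\qquad\sum_{j\le e^\Lambda}\|r^{(j)}\|^2\ge\tfrac12\|r\|^2 .\tag{9}$$
Then $\eta+(DM+1)h\ge\Lambda^{-C}$.

(c) For any kernel, if $M\iint t^{2J}d\pi\,d\pi\le\frac14$, then $\eta+(DM+1)h\ge c(\Phi,J)$.

(d) For Gaussian type, any integer $l\ge1$ and any $\beta>0$, we have $\eta+(D^l+M^{1+1/l}D^\beta)h\ge c(\Phi,l,\beta)$.

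*Proof.* Part (b) is proved in Section 5.4. In every part it suffices to bound $\Delta_m$ from below for a suitable $m$, so we may assume $\Delta_m\le1$.

(a) Let $\nu$ be $\pi/\|r\|^2$ restricted to a set of $\pi$-measure at least $\frac12$ on which $\|r\|$ is bounded away from zero. Then $\sum_jw_j\ge\frac12$. Choose $q<1$ and $j_1$ such that $a_{j+1}\le qa_j$ for $j\ge j_1$. Put $b_j=a_j\omega^{\min(j,j_1)}$, where $\omega\in(0,1)$ is so small that $b_{j+1}\le qb_j$ for all $j$.

Then $w(\Psi)\ge c$ and $\Psi\preceq b_0+q\,t\,\Psi$. By (4) with $\chi(x)=x$,
$$\tau_{DM+1}(\Psi)\le q\,\tau_M(\Psi).\tag{10}$$
Lemma 7 now gives $(1-q)w(\Psi)\le6\Delta_{DM+1}$.

(c) Take $\nu=\pi$ and $\Psi=a\sum_{j\le J}2^{-j}t^j$, where $a=\min_{j\le J}a_j$. Then (10) holds with $q=\frac12$, so Lemma 7 gives $\tau_M(\Psi)\le12\Delta_{DM+1}$. The kernel $t^J$ has trace one. By the Cauchy–Schwarz inequality, its $M$ largest eigenvalues sum to at most $\frac12$. Hence $\tau_M(\Psi)\ge a2^{-J-1}$.

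(d) Put $\theta=\min\{\frac12,\frac\beta{2l+2}\}$. Choose $\nu$ and $\Psi$ as in (a), now with $q=\theta/2$. Write $\Psi=\sum_{j\le l}b_jt^j+t^{l+1}g$. The first sum has rank at most $2D^l$, and $t^lg\preceq(\theta/2)\Psi$. By (4) and Lemma 9 below,
$$\tau_m(\Psi)\le\tfrac12\tau_M(\Psi)\qquad\text{for }m=2D^l+\lfloor(2M)^{1+1/l}D^\beta\rfloor .$$
Lemma 7 gives $w(\Psi)\le12\Delta_m$. ∎

### 5.3 Main proofs of the theorems

**Proof of Theorems 1 and 2.** Write the threshold in the statement as $\sigma^2V_*$, and suppose that the event in question has probability greater than $p$. If the constant in the threshold is small, then $\eta=1280V_*/p\le1$. Lemma 6 gives a plateau with $M=\lfloor n\eta\rfloor$ and $h=\eta/n$, for which
$$\eta+(DM+1)h\le2\eta+D\eta^2 .$$

For Theorem 1(a), Proposition 8(a) gives $\eta\ge cD^{-1/2}$. This is a contradiction when the constant in the threshold is small enough.

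For Theorem 1(c), we have $M\iint t^{2J}d\pi\,d\pi\le16\eta/p^2$. This is at most $\frac14$ when $V_*\le cp^3$, and Proposition 8(c) gives the same contradiction.

For Theorem 1(b), let $x_n\in A$. By (1), $r(x_n)=\sum_{i\le n}z_i\phi(x_i)$ with $z_n=1$. The points are $\delta$-separated, so (5) gives
$$\tfrac12a_j\|z\|^2\le\|r^{(j)}(x_n)\|^2\le\tfrac32a_j\|z\|^2\qquad(j\ge j_0).$$
Since $\sum_{j\ge m}a_j\asymp m^{-\alpha}$, we have $\|r(x_n)\|^2\ge cj_0^{-\alpha}$. For the same reason, the degrees above $Cj_0$ carry at most half of $\|r(x_n)\|^2$. Thus Proposition 8(b) applies with $\Lambda=C\log(nd/\delta)$. It gives $\eta\ge c\Lambda^{-C}D^{-1/2}$, again a contradiction.

For Theorem 2, Proposition 8(d) gives
$$c\le\eta+D^l\eta/n+n^{1/l}D^\beta\eta^{2+1/l}.$$
Hence $\eta\ge c\min\{nD^{-l},\,n^{-1/(2l+1)}D^{-\beta}\}$, and we conclude in the same way. ∎

**Proof of Theorem 3.** Constants may now also depend on $s,\gamma,\sigma$ and the constants in $n\asymp d^\gamma$. Write $v=v(\gamma)$. The condition $s>\Gamma_*(\gamma)$ is equivalent to $s\gamma/(1+s)>v$.

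(i) Here $\gamma>\frac12$. Apply Theorem 1(b), or Theorem 2 with $l=\lceil\gamma-\frac12\rceil$, taking $p=1/\log d$. For every $\beta'>0$, the variance is at least $d^{-v-\beta'}$ with probability tending to one. Proposition 5 gives $\mathcal R_n\lesssim d^{-s\gamma/(1+s)}$, and the claim follows.

(ii) Put $M=\lceil n^{1/(1+s)}\rceil$. Then
$$M/n\asymp n^{-s/(1+s)},\qquad M\gtrsim d^{\gamma-v},\qquad n^2/M\lesssim d^{\gamma+v}.\tag{11}$$
Let $\mu_d$ be the law of
$$x=\big(\sqrt{1-\theta}\;\bar x,\ \sqrt\theta\;z,\ 0\big)\in\mathbb R^q\times\mathbb R^q\times\mathbb R^{D-2q}.$$
Here $\bar x$ is uniform on $M$ fixed centres in $\mathbb S^{q-1}$, and $z$ is independent and uniform on $\mathbb S^{q-1}$. The inputs with a given centre form a *cluster*. The parameters $\theta\in(0,\frac12]$ and $q$ are chosen below, and $q$ will grow as a positive power of $d$.

Let $\zeta$ be the inner product of two independent uniform points of $\mathbb S^{q-1}$. It satisfies $E\zeta^2=1/q$ and $\mathrm{pr}(|\zeta|>q^{-1/3})\le2e^{-q^{1/3}/2}$. Draw the centres independently and uniformly. With probability $1-o(1)$, their pairwise inner products are at most $q^{-1/3}$ in absolute value, and we use only such centres.

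For $n+1$ sample points, let $\mathcal G$ be the event that $|\langle z_i,z_j\rangle|\le q^{-1/3}$ for all $i\ne j$, and that no point is alone in its cluster. Given any one point, $\mathcal G$ fails with probability smaller than every power of $1/n$. Fix $J$ such that $(n+1)q^{-J/3}\le\frac12$ for large $d$. On $\mathcal G$ we have $(\langle z_i,z_j\rangle^J)\succeq\frac12I$, and the same inequality holds for the centres. We now check the hypotheses of Lemma 10 below.

*Case 1: power type.* Take $q=\lfloor d/2\rfloor$ and $\theta=n^{-1/(1-\alpha)}$, so that $\theta=\theta^\alpha/n$. Since $\alpha<1$, we have $1-\Phi(1-y)\asymp y^\alpha$ for $y\in(0,1]$. Let $k_0$ be the average of $k(x,x')$ over $z$ and $z'$. It has rank at most $M$. Let $k_1=k-k_0$.

Within a cluster, $k=\varphi(\zeta):=\Phi(1-\theta+\theta\zeta)$. The Taylor coefficients of $\varphi$ are non-negative, so $|\varphi(\zeta)-\varphi(0)|\le|\zeta|(1-\varphi(0))$. Thus $\kappa:=k_1(x,x)=1-E\varphi(\zeta)\asymp\theta^\alpha$, and $k_1$ has mean square $O(\kappa^2/d)$ within a cluster.

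Between clusters we have $|t|\le\frac12$, and $\Phi$ is Lipschitz on that interval. So $|k_1|\lesssim\theta\asymp\kappa/n$ there. Since $n/M\lesssim d^{v}\le\sqrt d$,
$$Ek_1(x,x')^2\lesssim\kappa^2\Big(\frac1{Md}+\frac1{n^2}\Big)\lesssim\frac{\kappa^2M}{n^2}.$$

Now work on $\mathcal G$, and let $1/\theta\le j\le2/\theta$. The matrix $(\langle x_i,x_{i'}\rangle^j)$ has entries of size at most $2^{-n}$ between clusters. By the binomial theorem, each of its cluster blocks dominates
$$\tbinom jJ\theta^J(1-\theta)^{j-J}\big(\langle z_i,z_{i'}\rangle^J\big)\succeq cI .$$
Summing over these $j$ with weights $a_j$ gives $\lambda_{\min}(K_{n+1})\gtrsim\kappa$. Finally, if $x_{i'}$ is another point in the cluster of $x_i$, then
$$1/(K_{n+1}^{-1})_{ii}\le\|\phi(x_i)-\phi(x_{i'})\|^2\le2\big(1-\Phi(1-2\theta)\big)\lesssim\kappa .$$

*Case 2: Gaussian type.* Take $\theta=\frac12$. If $v=\gamma/(2l+1)$, take $q=\lfloor d^{2v}/2\rfloor$ and $m=l+1$. Otherwise $v=l-\gamma$, and we take $q=\lfloor d/2\rfloor$ and $m=l$. Since $|\gamma-l|\le\frac12$, in both cases $2q\le D$, and (11) gives
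$$q^{m-1}\lesssim M,\qquad q^m\gtrsim n^2/M .$$

Let $Q_i$ be the Gegenbauer polynomials of $\mathbb S^{q-1}$, normalized by $Q_i(1)=1$. We use the following standard facts [11]. Every monomial is a convex combination of the $Q_i$. The kernel $Q_i(\langle z,z'\rangle)$ is positive semidefinite of rank $N_i$, and $EQ_i(\zeta)^2=1/N_i$. The sequence $N_i$ is non-decreasing, and $N_i\asymp q^i$ for fixed $i$. In particular,
$$k(x,x')=\sum_{i,j\ge0}b_{ij}\,Q_i(\langle\bar x,\bar x'\rangle)\,Q_j(\langle z,z'\rangle),\qquad b_{ij}\ge0,\quad\sum_{i,j} b_{ij}=1 .$$

Let $k_0$ collect the terms with $j=0$ or $i+j<m$, and let $k_1$ collect the others. The rank of $k_0$ is $O(M+q^{m-1})=O(M)$. Averaging also over the choice of centres, Jensen's inequality gives
$$Ek_1(x,x')^2\le\sup_{j\ge1,\ i+j\ge m}\Big(\frac1M+\frac1{N_i}\Big)\frac1{N_j}\lesssim q^{-m}\lesssim\frac M{n^2}.$$
By Markov's inequality, we can fix centres for which this bound holds as well.

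On $\mathcal G$ we have $\lambda_{\min}(K_{n+1})\ge a_J2^{-J-1}$. The matrix of $k_1$ is positive semidefinite, and its quadratic form agrees with that of $K_{n+1}$ on a subspace of codimension $O(M)=o(n)$. Taking its trace shows that the constant $\kappa:=k_1(x,x)$ satisfies $\kappa\asymp1$. Also $(K_{n+1}^{-1})_{ii}\ge1$.

In both cases, Lemma 10 and (11) show that the generalization error is $O_{\mathbb P}(n^{-s/(1+s)})$. On $\mathcal G$ the sample is $c\sqrt\theta$-separated, so Assumption 2 holds.

*The minimax risk.* The functions that are constant on clusters form an invariant subspace of the integral operator. On this subspace the operator has the matrix
$$\frac1M\Big(E\,\Phi\big((1-\theta)\langle\bar x_a,\bar x_b\rangle+\theta\zeta\big)\Big)_{a,b}\succeq\frac{a_J2^{-J}}M\big(\langle\bar x_a,\bar x_b\rangle^J\big)_{a,b}\succeq\frac cMI ,$$
because all moments of $\zeta$ are non-negative.

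Consider the $2^M$ functions equal to $\pm\omega$ on each cluster, where $\omega^2=c'M/n$. Their squared $[\mathcal H]^s$-norms are at most $(CM)^s\omega^2$, which is at most one for small $c'$. If two of them differ in one sign, the laws of the sample have Kullback–Leibler divergence $2c'/\sigma^2$. Under such a bound, Assouad's lemma [28, Theorem 2.12] says that any estimator gets a constant fraction of the signs wrong in expectation, for some choice of signs. Hence $\mathcal R_n\gtrsim M/n$. Proposition 5 gives the matching upper bound. ∎

**Proof of Theorem 4.** By symmetry, $\bar V_m/m=E[\|u_m\|^2\mathbf 1\{\lambda_{\min}(K_m)\ge\kappa\}]$, where $u_m$ is computed from the first $m$ points.

(a) By (2), $P_{m-1}(x)-P_m(x)=u_m(x)^2P_{m-1}(x_m)$. By (1), $P_{m-1}(x_m)\ge\lambda_{\min}(K_m)$. Therefore
$$\bar V_m/m\le\kappa^{-1}E\int(P_{m-1}-P_m)\,d\mu .$$
The sum telescopes, and $P_0=1$.

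(b) Suppose that the sum is at most $\Sigma\in(0,\frac18]$. Let $A_m$ be the set of $x\notin\{x_1,\dots,x_{m-1}\}$ for which the kernel matrix of $x_1,\dots,x_{m-1},x$ has least eigenvalue at least $\kappa$. These sets decrease with $m$, and $E\mu(A_m)\ge\frac12$ for $m\le N$. By (3),
$$\beta_m:=E\iint_{A_m\times A_m}\rho_{m-1}^2\,d\mu\,d\mu\le\bar V_m/m .$$
Choose $m\in(N/2,N]$ with $\beta_m\le2\Sigma/N$. If $x\in A_m$ and $n<i<m$, then both $x$ and $x_i$ belong to $A_i$. Hence (2) gives
$$E\int_{A_m}\Big(1-\frac{P_{m-1}}{P_n}\Big)d\mu\le\sum_{n<i<m}\beta_i\le\Sigma .$$

The set $A=\{x\in A_m:1-P_{m-1}(x)/P_n(x)\le4\Sigma\}$ therefore has $E\mu(A)\ge\frac14$, and so $E\mu(A)^2\ge\frac1{16}$. It follows that some realization of the sample satisfies
$$\iint_{A\times A}\rho_{m-1}^2\,d\mu\,d\mu<33\,\Sigma\,\mu(A)^2/N .$$
For this realization, take $\pi=\mu(\cdot\mid A)$, $r=r_{m-1}$ and $F=\mathrm{span}\{\phi(x_1),\dots,\phi(x_n)\}$. On $A$ we have
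$$\mathrm{dist}(\phi-r,F)^2=P_n-P_{m-1}\le8\Sigma\|r\|^2 .$$
This is an $(n,8\Sigma,33\Sigma/N)$-plateau. Proposition 8(a) gives $41\Sigma\ge c$. ∎

### 5.4 Auxiliary results

For power type, a shift by one degree gains too little at high degrees. We instead shift by many degrees at once. This is possible on small clusters, where a high power of $t$ is close to a kernel of rank $D$.

**Proof of Proposition 8(b).** Throughout, $\Lambda_0$ is sufficiently large.

**Step 1: a finite measure and a dominant range of degrees.** Draw $N=\lceil e^{2\Lambda}\rceil$ independent points from $\pi$. For their empirical measure, the double integral in the definition of a plateau has mean at most $h+1/N$. We may therefore assume that $\pi$ is supported on at most $N$ points, at the cost of increasing $(DM+1)h$ by at most $e^{-\Lambda}$. It suffices to prove that $\Delta:=\Delta_{(D+2)M+1}\ge\Lambda^{-C}$ for this new plateau.

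Take $\nu=\pi/\|r\|^2$, which has total mass at most $e^\Lambda$. By (9), some $L\in\{1,2,4,\dots\}$ satisfies
$$\sum_{L\le j+1<2L}w_j\ge c/\Lambda .\tag{12}$$
Put $b_j=c_1L^{-1-\alpha}e^{-j/L}$. Then
$$b_j/a_j\asymp c_1\big((j+1)/L\big)^{1+\alpha}e^{-j/L}.\tag{13}$$
Fix $c_1=c_1(\Phi)$ so small that $b_j\le a_j$ for all $j$.

If $L\le\Lambda^{7+4/\alpha}$, take $\Psi=\sum_{j\ge0}b_jt^j$. Then $w(\Psi)\ge c/\Lambda$, and (10) holds with $q=e^{-1/L}$. Lemma 7 gives $\Delta\ge c/(L\Lambda)$, as required. From now on, assume that $L>\Lambda^{7+4/\alpha}$.

**Step 2: separated clusters.** Put
$$B_0=\lfloor L\Lambda^{-2/\alpha}\rfloor,\qquad\varrho_0=\sqrt{6\Lambda/B_0},\qquad\varrho=\varrho_0\log_2N .$$
We use the pseudometric $\sqrt{1-t^2}=\|xx^\top-x'x'^\top\|_F/\sqrt2$. Give each atom a weight equal to its contribution to the left side of (12), and discard the atoms of weight zero.

Let $\bar x$ be a heaviest remaining atom, and let $\mathcal B_i$ be the set of remaining atoms within distance $i\varrho_0$ of it. For some $0\le i\le\log_2N$, the weight of $\mathcal B_{i+1}$ is at most twice that of $\mathcal B_i$. Declare $\mathcal B_i$ a cluster with centre $\bar x$, remove all of $\mathcal B_{i+1}$ from the remaining atoms, and repeat.

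The clusters have radius at most $\varrho$, are more than $\varrho_0$ apart, and carry at least half of the weight. Restrict $\nu$ to their union, and redefine $w_j$ and $\tau_m$ accordingly. Then (12) still holds, with a smaller constant.

**Step 3: the comparison kernel.** Put $T=\lfloor1/(2\varrho^2)\rfloor$ and $W=\lfloor T^2/(12L)\rfloor$. We have
$$T\asymp L\Lambda^{-3-2/\alpha},\qquad W\asymp L\Lambda^{-6-4/\alpha},\qquad1\le W\le T\le B_0\le L/4 .$$
By averaging, there is an integer $B\in[B_0,2B_0)$ with $\sum_{B\le j<B+W}w_j\le W/B_0$. Define
$$\Psi=\sum_{j\ge B}b_jt^j,\qquad\Psi_0=\sum_{B\le j<B+W}b_jt^j .$$
Using (12) and (13), we obtain
$$\Psi=\Psi_0+e^{-W/L}t^W\Psi,\qquad w(\Psi)\ge\frac c\Lambda,\qquad w(\Psi_0)\le C\Big(\frac{B_0}L\Big)^{1+\alpha}\frac W{B_0}\le\frac{CW}{L\Lambda^2}.\tag{14}$$

For a kernel $g$, let $g^{\rm bl}$ be obtained by setting to zero its values between different clusters. For $g=\Psi$ and $g=t^W\Psi$, those values have size at most $(1-\varrho_0^2)^{B_0/2}\le e^{-3\Lambda}$. So $g-g^{\rm bl}$ has Hilbert–Schmidt norm at most $e^{-2\Lambda}$ on $L^2(\nu)$. Its rank is at most $N$, so its trace norm is at most $2e^{-\Lambda}$.

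**Step 4: the shift by $W$ degrees.** For $x$ in the cluster with centre $\bar x$, put $\xi=\langle x,\bar x\rangle$ and $z=x/\xi-\bar x$. Then $z\perp\bar x$ and $\xi^{2T}\ge(1-\varrho^2)^T\ge\frac12$. Define
$$\chi(x)=\xi^W\big(\bar x+\sqrt W\,z\big)\in\mathbb R^D .$$
It satisfies $\|\chi(x)\|^2\le\xi^{2W}(1+\|z\|^2)^W=1$.

Within a cluster, $t=\xi\xi'(1+\langle z,z'\rangle)$. Expand $t^W$ binomially, and use $\binom Wi\le(W/T)^2\binom Ti$ for $i\ge2$. As kernels on that cluster,
$$t^W\preceq\langle\chi(x),\chi(x')\rangle+(W/T)^2(\xi\xi')^{W-T}\,t^T .$$
Multiplication by $\Psi$ preserves this order. Also $t^T\Psi\preceq e^{T/L}\Psi\preceq e\Psi$. Therefore
$$(t^W\Psi)^{\rm bl}\preceq\langle\chi(x),\chi(x')\rangle\,\Psi^{\rm bl}+e(W/T)^2(\xi\xi')^{W-T}\,\Psi^{\rm bl}.$$
Apply (4) with the maps $\chi$ and $\xi^{W-T}$. Since $\xi^{2(W-T)}\le2$ and $2eW^2/T^2\le W/(2L)$, we get
$$\tau_{(D+1)M}\big((t^W\Psi)^{\rm bl}\big)\le e^{W/(2L)}\,\tau_M(\Psi^{\rm bl}).$$
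The trace norm bounds of Step 3 and the identity in (14) now give
$$\tau_{(D+2)M}(\Psi)\le\tau_M(\Psi_0)+e^{-W/(2L)}\tau_M(\Psi)+Ce^{-\Lambda}.$$
Applying Lemma 7 to each tail sum,
$$\big(1-e^{-W/(2L)}\big)\,w(\Psi)\le w(\Psi_0)+9\Delta+Ce^{-\Lambda}.$$
By (14), it follows that $\Delta\ge cW/(L\Lambda)\ge\Lambda^{-C}$. ∎

The next lemma improves on (4) by using the symmetry of $x^{\otimes(l+1)}$. It needs the strong subadditivity of the von Neumann entropy $\mathsf S(\omega)=-\mathrm{tr}(\omega\log\omega)$ [18]. This states that the marginals of any density matrix on a tensor product of three finite-dimensional spaces satisfy
$$\mathsf S(\omega_{123})+\mathsf S(\omega_2)\le\mathsf S(\omega_{12})+\mathsf S(\omega_{23}).$$

**Lemma 9.** Let $g$ be a bounded positive semidefinite kernel, let $l\ge1$, and let $\theta\in(0,1)$. Then
$$\tau_m(t^{l+1}g)\le\theta^{-1}\tau_M(t^lg)\qquad\text{for }m=\lfloor(2M)^{1+1/l}D^{2(l+1)\theta}\rfloor .$$

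*Proof.* The case $M=0$ is immediate, since the two kernels have the same trace. Let $M\ge1$, let $\psi$ be a feature map of $g$ into a Hilbert space $\mathcal K$, and let $E\subset(\mathbb R^D)^{\otimes l}\otimes\mathcal K$ have dimension at most $M$. Then $E\subset(\mathbb R^D)^{\otimes l}\otimes\mathcal K_0$ for a subspace $\mathcal K_0$ of dimension at most $MD^l$.

Let $\Pi$ be the orthogonal projection onto $\mathbb R^D\otimes E$. Let $\bar\Pi$ be the average of its conjugates under all permutations of the $l+1$ factors $\mathbb R^D$. Let $E'\subset(\mathbb R^D)^{\otimes(l+1)}\otimes\mathcal K_0$ be the span of the eigenvectors of $\bar\Pi$ with eigenvalue at least $1-\theta$. The vector $y=x^{\otimes(l+1)}\otimes\psi(x)$ is invariant under these permutations, so
$$\theta\,\mathrm{dist}(y,E')^2\le\langle y,(I-\bar\Pi)y\rangle=\mathrm{dist}\big(x^{\otimes l}\otimes\psi(x),E\big)^2 .$$
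It remains to show that $\dim E'\le m$. We may assume that $E'\neq\{0\}$.

Let $\omega$ be the projection onto $E'$ divided by $\dim E'$. This density matrix is permutation invariant. Let $s_i$ be the entropy of its marginal on $\mathcal K_0$ and $i$ of the factors $\mathbb R^D$. Strong subadditivity gives $s_{i+1}+s_{i-1}\le2s_i$. Since $s_0\ge0$, we get
$$\log\dim E'=s_{l+1}\le(1+1/l)\,s_l .$$

By invariance, $\mathrm{tr}(\omega\Pi)=\mathrm{tr}(\omega\bar\Pi)\ge1-\theta$. So the marginal defining $s_l$ has mass at least $1-\theta$ on $E$, inside a space of dimension at most $MD^{2l}$. Deleting its off-diagonal blocks with respect to $E\oplus E^\perp$ does not decrease its entropy [6]. Hence
$$s_l\le\log2+\log M+2l\theta\log D .$$
This gives $\dim E'\le m$. ∎

The last lemma is the upper bound used for Theorem 3(ii).

**Lemma 10.** Let $1\le M\le n$. Suppose that, on the support of $\mu$, we have $k=k_0+k_1$ with symmetric $k_0,k_1$, and that the following hold.

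* The rank of $k_0$ is $O(M)$.
* The diagonal $k_1(x,x)=\kappa$ is constant, $n^{-O(1)}\le\kappa\lesssim1$, and $Ek_1(x,x')^2\lesssim\kappa^2M/n^2$.
* On a permutation-invariant event $\mathcal G$ for $n+1$ points, $\lambda_{\min}(K_{n+1})\ge c\kappa$ and $\min_i(K_{n+1}^{-1})_{ii}\ge c/\kappa$.
* Uniformly in $x_1$, the probability $\mathrm{pr}(\mathcal G^c\mid x_1)$ is smaller than every power of $1/n$.

Then the generalization error is $O_{\mathbb P}(M/n+n^{-\min(s,1)})$, uniformly over the unit ball of $[\mathcal H]^s$.

*Proof.* Regard $x_{n+1}$ as the test point. Define $G$ and $U$ from all $n+1$ points, and work first on $\mathcal G$.

*Variance.* Write $K_{n+1}=K^0+\kappa I+H$, where $K^0$ is the matrix of $k_0$ and $H$ has zero diagonal. The matrix $\kappa G-I$ has bounded operator norm, and it equals $-GH$ on the null space of $K^0$. Therefore
$$\sum_i\|U_i\|^2\lesssim\|\kappa G-I\|_F^2\lesssim M+\kappa^{-2}\|H\|_F^2 .$$
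The right side has mean $O(M)$. By symmetry, $E[\|U_{n+1}\|^2\mathbf 1_{\mathcal G}]\lesssim M/n$.

*Bias.* Let $f_1$ be the projection of $f^*$ onto the eigenfunctions with $\lambda_i\ge1/n$, and let $f_2=f^*-f_1$. Then $\|f_1\|_{\mathcal H}^2\le n^{1-\min(s,1)}$ and $\|f_2\|_{L^2}^2\le n^{-s}$.

Write $f(X)=(f(x_i))_{i\le n+1}$. The noiseless leave-one-out residual at $x_i$ is $(Gf^*(X))_i/G_{ii}$. Since $f_1(X)^\top Gf_1(X)\le\|f_1\|_{\mathcal H}^2$, the sum of the squared residuals is at most
$$C\kappa^2\|Gf^*(X)\|^2\lesssim\kappa\|f_1\|_{\mathcal H}^2+\|f_2(X)\|^2 .$$
By symmetry, the squared residual at $x_{n+1}$ has expectation $O(n^{-\min(s,1)})$ on $\mathcal G$.

*Exceptional test points.* The event $\mathcal G'=\{\lambda_{\min}(K_n)\ge c\kappa\}$ contains $\mathcal G$ and depends only on the training inputs. On $\mathcal G'$ we have $\|u(x)\|^2\le1/(c\kappa)$ for every $x$. So the loss at $x_{n+1}$, averaged over the noise, is at most $C\kappa^{-1}(\sigma^2+\sum_{i\le n+1}f^*(x_i)^2)$. By the last hypothesis, its expectation on $\mathcal G'\setminus\mathcal G$ is smaller than every power of $1/n$.

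The generalization error thus has expectation $O(M/n+n^{-\min(s,1)})$ on $\mathcal G'$. Since $\mathrm{pr}(\mathcal G')\to1$, Markov's inequality completes the proof. ∎
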